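# Forecasting a Large Covariance Matrix in Weak Gaussian Factor Models with Return-based Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characteristics such as momentum and volatility are computed from the returns whose covariance matrix they help to forecast. We study this feedback in a Gaussian model with a fixed number of weak latent factors. The loadings vary continuously in rescaled time and are Gaussian functions of the characteristics with many coefficients. Their law and the error covariance matrix are known. For arbitrary dependence of the characteristics on past returns, we construct a polynomial-time forecast whose time-averaged Frobenius or Stein loss is asymptotically optimal. If the characteristics can follow at most $\exp\{o(T^2)\}$ paths in $T$ periods, we find the exact optimal loss at the last date. Given the realized characteristics, feedback affects this loss only through the Gram matrices of the loadings. If also the loadings are spread evenly across assets and each characteristic uses the history of few assets, this effect vanishes. For one factor we then obtain a sharp threshold for forecastability.

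## 1. Introduction

Factor loadings move over time, so only recent observations are informative about the current covariance matrix. Observed characteristics can compensate by pooling information across assets. Jung (2019) develops this idea into a local version of projected principal component analysis (local PPCA). His simulations show a gain that grows when loadings move quickly, but his rates of convergence show none. This leaves open how well a covariance matrix can be forecast with characteristics, and by what method.

The characteristics used in practice add a difficulty. Jung's theory takes the errors to be independent of the characteristics, while his application uses size, value, momentum and volatility. All four depend on past returns. To see that this matters, suppose that there are no factors, and let $\bar y$ be the mean of the $N$ returns over a window of $n$ periods. If the sieve space contains the momentum vector $e=N^{-1/2}(\operatorname{sgn}\bar y_i)_i$, the projected second-moment matrix of that window has an eigenvalue of at least $(e'\bar y)^2=(2/\pi+o_p(1))N/n$. When $N/n$ is large, local PPCA reports a strong factor that does not exist.

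This paper solves the forecasting problem with such feedback in a Gaussian model. The factors are weak, and each coefficient of the loading functions receives a bounded amount of information over the sample. The loadings vary continuously in rescaled time. We prove three results.

1. For every rule by which characteristics depend on past returns, a spectral forecast has asymptotically optimal time-averaged loss (Theorem 4.1).
2. If the characteristics have at most $\exp\{o(T^2)\}$ possible paths, an explicit fixed-point equation gives the optimal loss at the last date, and the same forecast attains it (Theorem 4.2). Given the realized characteristics, feedback enters only through the $R\times R$ matrices $\Lambda_t'\Lambda_t$.
3. If also the loadings are spread evenly and each characteristic depends on few assets, the optimal loss is the same as for exogenous characteristics. For one factor it has a sharp threshold (Theorem 4.3). Sorting on estimated loadings does change the optimal loss (Example 4.2).

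Optimality refers to the Gaussian law of the loading functions, which is known, as is the error covariance matrix. We do not treat unknown pervasive loadings or the estimation of a sparse error covariance matrix.

The related literature has two parts. Motta et al. (2011) and Su and Wang (2017) study smoothly varying pervasive loadings. Connor et al. (2012), Fan et al. (2016) and Kelly et al. (2019) link loadings to characteristics. Ruglioni and Filipović (2026) put a Gaussian-process prior on this link and approximate the posterior variationally. Lo and MacKinlay (1990) point out the biases caused by data-dependent sorts.

Exact results for weak factors with constant loadings include Baik et al. (2005), Paul (2007), Onatski (2012), Miolane (2017) and Donoho et al. (2018). Closest to us are Aubin et al. (2019) and Zhang and Mondelli (2024), who treat a static rank-one signal with a correlated Gaussian prior. Our matrix (3.1) is a dynamic analogue of their preconditioned spectral matrices, and (4.1) is an analogue of their fixed-point equations. Their proofs require a design that is independent of the noise. We instead integrate by parts under the posterior, whose form is unaffected by feedback. We know of no earlier exact loss formula for a weak factor model whose design depends on past observations.

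Section 2 introduces the model and Section 3 the forecast. Section 4 states the assumptions and results, and Section 5 concludes. Lemmas are in Appendix A and the proofs of the theorems in Appendix B. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the positive semidefinite order. The positive and negative parts of a symmetric matrix are $D_+$ and $D_-$. A scalar added to a matrix means that multiple of the identity. "W.p.a.1" means with probability approaching one. The constant $C$ may change from line to line but does not depend on $T$ or on tuning parameters.

## 2. The Models

### 2.1 Time-varying Characteristic-based Factor Model

For $t=1,\dots,T$, let
$$
y_t=\Lambda_tf_t+u_t,\qquad (\Lambda_t)_{ik}=\phi_{ikt}(X_{it})'\xi. \tag{2.1}
$$
Here $f_t\sim N(0,I_R)$, $u_t\sim N(0,I_N)$, and $\xi$ is a standard normal vector of any finite dimension. These are independent and unobserved. The vector functions $\phi_{ikt}$ are known. The number $R$ is fixed, $T\to\infty$, and all other objects may depend on $T$.

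Model (2.1) includes loadings of the form $g_{kt}(X_{it})+\gamma_{ikt}$, where the sieve coefficients of $g_{kt}$ and the unexplained parts $\gamma_{ikt}$ follow centered Gaussian processes. Let $\Phi_{kt}$ be the matrix with rows $\phi_{ikt}(X_{it})'$. The $k$th column of $\Lambda_t$ is then $\lambda_{kt}=\Phi_{kt}\xi$.

### 2.2 Return-based Characteristics

Let $\mathcal F_t=\sigma(y_1,\dots,y_t)$. The characteristic $X_{it}$ may be any $\mathcal F_{t-1}$-measurable variable, so $\Phi_{kt}$ is predictable. Exogenous characteristics are treated as nonrandom. Define the *realized* and *nominal strengths*
$$
S_t=\Lambda_t'\Lambda_t,\qquad \bar S_t=\big[\operatorname{tr}(\Phi_{kt}\Phi_{lt}')\big]_{k,l\le R}.
$$
For exogenous characteristics, $ES_t=\bar S_t$. Under feedback, $\Phi_{kt}$ depends on $\xi$, and the two strengths can differ by an amount of order one.

Theorems 4.1 and 4.2 do not use the row structure of $\Phi_{kt}$. After whitening, they therefore cover any known error covariance matrices.

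### 2.3 Loss Functions

The target is $\Sigma_t=I+\Lambda_t\Lambda_t'$. A forecast $\widetilde\Sigma_t$ is an $\mathcal F_{t-1}$-measurable positive definite matrix. We fix one of the following losses, together with its function $\psi$:
$$
\begin{aligned}
&\text{Frobenius:}&& L_t(\widetilde\Sigma)=\|\widetilde\Sigma-\Sigma_t\|^2, &&\psi(x)=x^2,\\
&\text{Stein:}&& L_t(\widetilde\Sigma)=\operatorname{tr}(\widetilde\Sigma^{-1}\Sigma_t)-\log\det(\widetilde\Sigma^{-1}\Sigma_t)-N, &&\psi(x)=x-\log(1+x).
\end{aligned}
$$
In both cases, every orthogonal projector $P$ satisfies
$$
L_t(I+P\Lambda_t\Lambda_t'P)=\operatorname{tr}\psi(S_t)-\operatorname{tr}\psi(\Lambda_t'P\Lambda_t). \tag{2.2}
$$
In particular, the forecast $I$, which ignores the factors, has loss $\operatorname{tr}\psi(S_t)$.

## 3. Estimation

Like local PPCA, our forecast projects a local covariance matrix. The projection is onto a small subspace learned from earlier returns and characteristics.

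### 3.1 The Learned Subspace

Suppose that $y_1,\dots,y_n$ are available. For symmetric $R\times R$ matrices $q=(q_1,\dots,q_n)$, put
$$
\Theta[q]=\sum_{t\le n}\sum_{k,l}(q_t)_{kl}\Phi_{kt}'\Phi_{lt},\qquad G(q)=(I+\Theta[q])^{-1},\qquad H=G(I_R,\dots,I_R).
$$
Let $Z$ have the $nR$ columns $\Phi_{kt}'y_t$. Each return is thus paired with the characteristics known before it occurred. For a candidate strength path $s=(s_t)$, define
$$
D(s)=I_{nR}+\operatorname{diag}(s_1,\dots,s_n)-Z'HZ. \tag{3.1}
$$

Fix $\alpha\in(0,1/2)$, and take the eigenvectors $v$ of $D(s)$ belonging to its $\min\{nR,\lceil2\alpha RT\rceil\}$ smallest eigenvalues. For $r\le n+1$, let $P_{n,r}(s)$ be the projector onto the span of the vectors $\Phi_{kr}HZv$, $k\le R$.

The realized strength is not observed, so we use a list of candidates. Call $s$ *accurate* if $\max_t\|s_t-S_t\|_2\le\alpha^6$. An *$\alpha$-list* is a collection of predictable paths with $0\preceq s_t\preceq C$, whose size does not depend on $T$ and which contains an accurate path w.p.a.1. Under Assumption 4.2 below, piecewise constant paths with values in a fine enough finite net form a nonrandom $\alpha$-list.

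### 3.2 The Covariance Matrix Forecast

Fix a bandwidth $h\in(0,1/4)$. Set $\ell=\lceil hT\rceil$ and $\alpha=h^2$, and choose an $\alpha$-list. For $t\le\ell+1$, let $\widehat\Sigma_t=I$. For larger $t$, put $r=t-\ell$ and proceed as follows.

1. For each $s$ in the list, compute $P(s)=P_{r-1,r}(s)$.
2. Form $P(s)\big(\ell^{-1}\sum_{j=r}^{t-1}y_jy_j'-I\big)P(s)$. Keep the positive parts of its $R$ largest eigenvalues and set the others to zero. Call the result $\widehat M(s)$.
3. Choose $\hat s$ to maximize $\operatorname{tr}\psi(\widehat M(s))$, and set $\widehat\Sigma_t=I+\widehat M(\hat s)$.

For fixed $h$, the cost is polynomial in $N$, $T$ and $\dim\xi$. The general list grows rapidly as $h\downarrow0$. In the setting of Theorem 4.3, the single candidate $\bar S$ suffices.

## 4. Assumptions and Asymptotic Properties

### 4.1 Optimality under Arbitrary Feedback

**Assumption 4.1** (Weak and Diffuse Loadings). Almost surely, $\|\Phi_{kt}\|^2\le C$ and $\|\Phi_{kt}\|_2^2\le C/T$ for all $k,t$.

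**Assumption 4.2** (Boundedness and Continuity).
(i) $E\max_t\|\Lambda_t\|^4\le C$, and $\max_t\|\Lambda_t\|\le C$ w.p.a.1.
(ii) There is a bounded function $\omega$, with $\omega(h)\to0$ as $h\downarrow0$, such that for each fixed $h$, w.p.a.1,
$$
\|\Lambda_t-\Lambda_j\|+\max_k\|\Phi_{kt}-\Phi_{kj}\|\le\omega(h)\quad\text{whenever }|t-j|\le\lceil hT\rceil.
$$

Assumption 4.1 says that the factors have bounded nominal strength and that $T$ observations carry bounded information about any one linear combination of the coefficients. Assumption 4.2 allows the loadings to change by order one within the sample. Neither stationarity nor an eigenvalue gap is assumed. Write $\varepsilon(h)=\sqrt h+\omega(h)$.

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold. For each fixed $h$ and any forecasts $\widetilde\Sigma_1,\dots,\widetilde\Sigma_T$, w.p.a.1,*
$$
\frac1T\sum_{t\le T}L_t(\widehat\Sigma_t)\le\frac1T\sum_{t\le T}L_t(\widetilde\Sigma_t)+C\varepsilon(h).
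$$

If $h\downarrow0$ slowly enough, the excess loss is at most $o_p(1)$ and the cost remains polynomial. The competitors include the exact posterior mean.

### 4.2 The Exact Optimal Loss

**Assumption 4.3** (Complexity of the Characteristics). W.p.a.1, the path $(\Phi_{kt})_{k,t}$ belongs to a nonrandom finite set $\mathcal A_T$ with $\log|\mathcal A_T|=o(T^2)$.

Exogenous characteristics satisfy this with a single path. Example 4.1 verifies it for portfolio sorts with bounded turnover, whatever the sorting rule.

Define the $R\times R$ matrices
$$
w_t(q)=\big[\operatorname{tr}\{\Phi_{kt}G(q)\Phi_{lt}'\}\big]_{k,l}.
$$
For a strength path $s$ and $z\ge0$, consider the equations
$$
(I-q_t)^{-1}=1+z+s_t-w_t(q),\qquad 0\preceq q_t\prec I,\qquad t\le n. \tag{4.1}
$$
By Lemma A.4, they are solvable exactly for $z$ in a half-line $[z^*(s),\infty)$, and they then have a largest solution $q^{s,z}$. Put $q^*(s)=q^{s,z^*(s)}$. With $n=T-1$, define
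$$
m(s)=s_T-w_T(q^*(s)),\qquad L^*(s)=\operatorname{tr}\psi(s_T)-\operatorname{tr}\psi(m(s)_+).
$$

**Theorem 4.2.** *Suppose that Assumptions 4.1–4.3 hold. Then $z^*(S)=o_p(1)$, and:*

*(i) Every forecast satisfies $L_T(\widetilde\Sigma_T)\ge L^*(S)-o_p(1)$.*

*(ii) For each fixed $h$, $L_T(\widehat\Sigma_T)\le L^*(S)+C\varepsilon(h)$ w.p.a.1.*

The matrix $m(S)$ is the part of the factor strength that can be forecast. It depends on the realized characteristics and strengths, and not otherwise on the rule that generated them.

As a check, take one constant factor with $\Phi_{1t}=\sqrt{\theta/N}\,I$ and $N/T\to c$. Then (4.1) gives $m\to(\theta^2-c)_+/(\theta+c)$. This agrees with the optimal Frobenius shrinker of Donoho et al. (2018).

### 4.3 Compare Exogenous and Return-based Characteristics

**Assumption 4.4** (Local Feedback). $T\le CN$. Each $X_{it}$ takes at most $N^C$ values, and $\|\phi_{ikt}(x)\|^2\le C/N$ at each of them. Each $X_{it}$ is a function of the past returns of a nonrandom set of at most $N^{1/3}$ assets.

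Momentum and volatility buckets with fixed breakpoints have this form. Cross-sectional ranks are allowed in Theorems 4.1 and 4.2, but not here.

**Theorem 4.3.** *Suppose that Assumptions 4.1–4.4 hold.*

*(i) We have $\max_t\|S_t-\bar S_t\|=o_p(1)$ and $L^*(S)=L^*(\bar S)+o_p(1)$. In particular, $\{\bar S\}$ is an $\alpha$-list for every $\alpha$.*

*(ii) Let $R=1$ and $\Gamma_{tj}=\|\Phi_{1t}\Phi_{1j}'\|^2$. Let $\Xi$ be the largest eigenvalue of $(\Gamma_{tj})_{t,j<T}$. Then $0\le m(\bar S)\le C(\Xi-1)_+$. If $\min_j\Gamma_{Tj}\ge c/T$ for a constant $c>0$, then also $m(\bar S)\ge(c/C)(\Xi-1)_+$.*

Under local feedback, the optimal loss can therefore be computed from the observed characteristics as if they were exogenous. For one factor, no forecast asymptotically improves on $I$ when $\Xi\le1$. Under the condition on $\Gamma_{Tj}$, our forecast with small $h$ improves on $I$ whenever $\Xi-1$ is bounded below by a positive constant.

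**Example 4.1** (Portfolio Sorts). Let $R=1$, and let $X_{it}\in\{1,\dots,p\}$ be the cell to which asset $i$ is assigned. Set
$$
(\Lambda_t)_i=\sqrt{\theta/N}\,\big\{\sqrt\kappa\,\beta_{X_{it}}(t/T)+\sqrt{1-\kappa}\,\gamma_i(t/T)\big\}.
$$
The $\beta_j$ and $\gamma_i$ are independent stationary Gaussian processes with covariance $e^{-v|x-x'|}$. The constant $\kappa$ is the share explained by characteristics, and $v$ is the speed of the loadings.

Suppose that $T\le Cp$, $p\le N$ and $N\log N=o(T^2)$. Suppose also that no cell has more than $CN/p$ assets, and that for each fixed $h$ and large $T$, at most $ChN$ reassignments occur in any $\lceil hT\rceil$ periods. Then Assumptions 4.1–4.3 hold for every sorting rule (Appendix B.5). Assumption 4.4 also holds if, for instance, the cells cross fixed groups with finitely many own-momentum buckets that are refreshed at staggered dates.

Let $\chi_{tj}$ be the fraction of pairs $(i,i')$ with $X_{it}=X_{i'j}$, and let $\pi_{tj}$ be the fraction of assets with $X_{it}=X_{ij}$. Direct calculation gives
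$$
\Gamma_{tj}=\theta^2e^{-2v|t-j|/T}\Big\{\kappa^2\chi_{tj}+\frac{2\kappa(1-\kappa)\pi_{tj}+(1-\kappa)^2}{N}\Big\}.
$$
With cells of equal size, $\chi_{tj}=1/p$. Relative to $\kappa=0$, informative characteristics then multiply $\Xi$ by at least $\kappa^2N/p+(1-\kappa)^2$. For given assignments, $\Xi$ decreases in $v$ and is of order $1/v$ for large $v$. This quantifies how much faster loadings can move, and still be forecast, when characteristics explain them.

**Example 4.2** (Feedback Can Change the Optimal Loss). Let $R=1$, $N=T/4$ and $\gamma\sim N(0,I/N)$. Set
$$
(\Lambda_t)_i=\{1+(2t/T-1)_+X_i\}\gamma_i,\qquad X_i=1\{\sqrt N|e_i|>1\},
$$
where $e$ is the leading sample eigenvector from the first half of the sample. Assumptions 4.1–4.3 hold.

By Paul (2007), $(e'\gamma)^2$ converges to a constant $c_0>0$. Given $\gamma$ and $e'\gamma$, the component of $e$ orthogonal to $\gamma$ has a uniformly distributed direction. Hence, with $\zeta$ standard normal,
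$$
\sum_iX_i(\gamma_i^2-1/N)\to_p c_1=c_0\operatorname{Cov}(1\{|\zeta|>1\},\zeta^2)>0.
$$
Thus $S_t\ge\bar S_t-o_p(1)$ uniformly in $t$, and $S_T-\bar S_T\to_p3c_1$. Inequality (A.9) gives $m(S)\ge m(\bar S)+3c_1-o_p(1)$. The exogenous formula therefore understates the largest achievable gain over the forecast $I$.

## 5. Conclusion

In the weak Gaussian factor model studied here, the dependence of characteristics on past returns does not prevent optimal covariance forecasting in polynomial time. For characteristics of limited complexity, the optimal loss has an exact formula, and feedback acts only through the realized factor strengths. Under local feedback that effect disappears. The results are asymptotic and take the error covariance matrix and the law of the loading functions as known. Removing these restrictions and allowing non-Gaussian factors remain open.

## Appendix A: Technical Lemmas

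Assumptions 4.1 and 4.2 hold throughout. The dates $n<T$ and $r\le n+1$ are arbitrary nonrandom sequences. Stack $f=(f_1',\dots,f_n')'$, and identify a strength path with its block-diagonal matrix. Define
$$
\tau_t(P,V)=\big[\operatorname{tr}(P\Phi_{kt}V\Phi_{lt}')\big]_{k,l},\qquad V(s,z)=H+HZ(D(s)_++z)^{-1}Z'H,
$$
and $\widehat w_t(z)=\tau_t(I,V(S,z))$. On positive semidefinite matrices, $\tau_t$ is increasing in each argument. For a projector $P$,
$$
\|\tau_t(P,V)\|\le C\|V\|_2\min\{1,\operatorname{rank}(P)/T\}. \tag{A.1}
$$
Let $Z_0$ have columns $\Phi_{kt}'u_t$, and put $\rho=\sum_{t\le n}\sum_{k,l}(f_{kt}f_{lt}-\delta_{kl})\Phi_{kt}'\lambda_{lt}$.

### A.1 The Posterior Distribution

**Lemma A.1.** *There is a constant $C_1$ such that $P(\|Z_0\|_2>C_1)\le e^{-T}$ for every predictable design satisfying Assumption 4.1. W.p.a.1, $\|Z-Z_0\|\le C$ and $\|Z\|_2\le C_1$. Also $\|\rho\|=O_p(1)$.*

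*Proof.* For a unit vector $x=(x_t)$, we have $Z_0x=\sum_tA_t'u_t$ with predictable $A_t=\sum_kx_{kt}\Phi_{kt}$. For some constant $C_2$, $\|A_t\|^2\le C_2\|x_t\|^2$ and $\|A_t\|_2^2\le C_2\|x_t\|^2/T$. For standard normal $u$ and fixed $e,A$, the Gaussian integral gives
$$
E\exp(c\|e+A'u\|^2)\le\exp\{c'(\|e\|^2+\|A\|^2)\}\quad\text{if }0<1/c'\le1/c-2\|A\|_2^2.
$$
Apply this conditionally for $t=n,\dots,1$. Start from $c=T/(4C_2)$, and lower $1/c$ by $2C_2\|x_t\|^2/T$ at step $t$. The constants never exceed $T/(2C_2)$, so
$$
E\exp\{T\|Z_0x\|^2/(4C_2)\}\le e^{T/2}.
$$
A union bound over a $1/2$-net of size $5^{nR}$ proves the first claim.

Next, $\|Z-Z_0\|^2\le CT^{-1}\sum_t\|\Lambda_tf_t\|^2\le C$ w.p.a.1, and we enlarge $C_1$ accordingly. Finally, $\rho$ is a martingale sum for the filtration generated by $\xi$ and the past shocks. Therefore $E\|\rho\|^2\le CT^{-1}\sum_tE\|\Lambda_t\|^2\le C$. ∎

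The joint density of $(\xi,f,y_1,\dots,y_n)$ factors sequentially. Given $\mathcal F_n$, the matrices $\Phi_{kt}$, $t\le n+1$, are constants. Hence, for every feedback rule, the posterior density of $(f,\xi)$ is proportional to $e^{-U}$, where
$$
U=\tfrac12\|f\|^2+\tfrac12\|\xi\|^2-\xi'Zf+\tfrac12\sum_{t\le n}\|\Lambda_tf_t\|^2.
$$
Its gradients are $a=\nabla_fU=(I+S)f-Z'\xi$ and $b=\nabla_\xi U=H^{-1}\xi-Zf+\rho$. Rearranging gives
$$
\xi=H(Zf+b-\rho),\qquad D(s)f=a+Z'Hb+(s-S)f-Z'H\rho. \tag{A.2}
$$

**Lemma A.2.** *Let the projectors $B,P$ and the path $s$ be $\mathcal F_n$-measurable. Fix $z>0$, and put $J=(D(s)_++z)^{-1}$ and $V=V(s,z)$. Then*
$$
f'B(a+Z'Hb)=\operatorname{tr}B+O_p(\sqrt T), \tag{A.3}
$$
$$
\lambda_{kr}'P\Phi_{lr}(HZJa+Vb)=\tau_r(P,V)_{kl}+O_p(T^{-1/2}). \tag{A.4}
$$

*Proof.* Let $v(f,\xi)$ be a linear vector field with $\mathcal F_n$-measurable coefficients. Two integrations by parts give the standard second-order Stein identity
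$$
E[(v'\nabla U-\operatorname{div}v)^2\mid\mathcal F_n]=E[v'(\nabla^2U)v+\operatorname{tr}\{(\nabla v)^2\}\mid\mathcal F_n].
$$
There are no boundary terms, because $e^{-U}$ is bounded by a multiple of a Gaussian density.

The second derivative of the quartic part of $U$ in the direction $(\dot f,\dot\xi)$ is
$$
\sum_t\big\{\|\dot\Lambda_tf_t+\Lambda_t\dot f_t\|^2+2(\Lambda_tf_t)'\dot\Lambda_t\dot f_t\big\},\qquad \|\dot\Lambda_t\|\le C\|\dot\xi\|/\sqrt T.
$$
Work on the $\mathcal F_n$-measurable event $\{\|Z\|_2\le C_1\}$. There $\|\nabla^2U\|_2\le C(1+\|f\|^2/T+\max_t\|\Lambda_t\|^2)$, and this bound has a bounded second moment.

For (A.3), take $v=(Bf,HZBf)$. Its divergence is $\operatorname{tr}B$, and $\|v\|^2\le C\|f\|^2$. Also $\operatorname{tr}\{(\nabla v)^2\}=\operatorname{tr}B\le RT$.

For (A.4), put $E_0=\Phi_{lr}'P\Phi_{kr}$ and take $v=(JZ'HE_0\xi,VE_0\xi)$. Its divergence is $\operatorname{tr}(VE_0)=\tau_r(P,V)_{kl}$. For fixed $z$, $\|v\|^2=O(\|\Lambda_r\|^2/T)$, and $|\operatorname{tr}\{(\nabla v)^2\}|\le\|VE_0\|^2=O(1/T)$.

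Chebyshev's inequality proves both claims. ∎

**Lemma A.3.** *Fix $\alpha$, an $\alpha$-list and $z\in[\alpha^2,1]$. Let $P_0$ be an $\mathcal F_n$-measurable projector of rank at most $\lceil\sqrt T\rceil$. W.p.a.1, every accurate $s$ in the list satisfies, with $P(s)=P_{n,r}(s)$,*
$$
\Lambda_r'P_0\Lambda_r\preceq\Lambda_r'P(s)\Lambda_r+C\alpha, \tag{A.5}
$$
$$
\widehat w_r(z)-C\alpha/z\preceq\Lambda_r'(I-P(s))\Lambda_r\preceq\widehat w_r(\alpha^2)+C\alpha. \tag{A.6}
$$
*Moreover, $D(S)$ has $o_p(T)$ negative eigenvalues. For each fixed $z>0$,*
$$
\widehat w_t(z)\preceq S_t+o_p(1)\quad\text{uniformly in }t\le n+1. \tag{A.7}
$$

*Proof.* Lemma A.2 holds simultaneously for the finitely many paths in the list. We may therefore apply it to an accurate path, even though accuracy is not observable.

*Step 1: small eigenvalues.* Let $B$ be the spectral projector of $D(s)$ on $(-\infty,x]$, for a fixed $x\ge0$. By (A.2) and (A.3),
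$$
|f'BD(s)f-\operatorname{tr}B|\le\alpha^6\|f\|^2+o_p(T).
$$
Hence $\operatorname{tr}B\le(x+\alpha^6)RT+o_p(T)$. With $x=\alpha$, this shows that w.p.a.1 all eigenvectors with eigenvalue at most $\alpha$ are used in $P(s)$.

With $x=0$, the same display gives $f'D(s)_-f\le C\alpha^6T$. Since $\|D(s)_-\|_2\le C_1^2$, it follows that $\|D(s)_-f\|\le C\alpha^3\sqrt T$. By Weyl's inequality, $D(S)$ has at most $2\alpha RT$ negative eigenvalues w.p.a.1. As $\alpha$ is arbitrary, their number is $o_p(T)$.

*Step 2: the component outside the subspace.* Put $J=(D(s)_++\alpha^2)^{-1}$ and $V=V(s,\alpha^2)$. By Step 1 and (A.2),
$$
D(s)_+f=a+Z'Hb+e,\qquad\|e\|\le C\alpha^3\sqrt T.
$$
Substituting $f=\alpha^2Jf+JD(s)_+f$ into (A.2) gives
$$
\xi=\alpha^2HZJf+(HZJa+Vb)+HZJe-H\rho.
$$

For each $s$, let $P$ be any $\mathcal F_n$-measurable projector whose range contains that of $P(s)$. Multiply the last display by $(I-P)\Phi_{lr}$. In the first term, the eigenvectors with eigenvalue at most $\alpha$ are annihilated, and on the others $\alpha^2J\preceq\alpha$. Since $\|\Phi_{lr}HZ\|_2\le C/\sqrt T$, the first and third terms have norm at most $C\alpha$. The fourth is $o_p(1)$. Applying (A.4) to the second term yields
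$$
\|\Lambda_r'(I-P)\Lambda_r-\tau_r(I-P,V)\|\le C\alpha\quad\text{w.p.a.1}. \tag{A.8}
$$

*Step 3: consequences.* Apply (A.8) to $P(s)$, and to the projector onto the sum of the ranges of $P(s)$ and $P_0$. By (A.1), the two values of $\tau_r$ differ by $o_p(1)$. This proves (A.5).

Next, $V\succeq V(s,z)$, $\|V(s,z)\|_2\le C/z$ and $\operatorname{rank}P(s)\le C\alpha T$. Therefore
$$
\tau_r(I,V(s,z))-C\alpha/z\preceq\tau_r(I-P(s),V)\preceq\tau_r(I,V).
$$
The function $x\mapsto(x_++z)^{-1}$ is $z^{-2}$-Lipschitz, and so is the induced matrix function in Frobenius norm. Replacing $s$ by $S$ in the outer terms thus costs at most $C\alpha^6/\alpha^4$. This proves (A.6).

Letting $\alpha\downarrow0$ in (A.6) gives (A.7) at any one date, for $z\le1$. Larger $z$ follow by monotonicity. A finite grid of dates and Assumption 4.2(ii) give uniformity. ∎

### A.2 The Fixed-point Equation

Call $q$ a *subsolution* for $(s,z)$ if (4.1) holds with "$\preceq$" in place of "$=$".

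**Lemma A.4.** *Let $0\preceq s_t\preceq C$.*

*(i) On $q\succeq0$, $w_t$ is decreasing and convex, and $\|w_t(q)-w_t(q')\|\le CT^{-1}\sum_j\|q_j-q_j'\|$.*

*(ii) Subsolutions exist exactly for $z$ in a half-line $[z^*(s),\infty)$. For these $z$, there is a solution $q^{s,z}$ that dominates all subsolutions. The function $z\mapsto w_t(q^{s,z})$ extends analytically to $\operatorname{Re}z>z^*(s)$, with norm at most $C$.*

*(iii) If $z^*(s)\le z\le z'$, then $\|w_t(q^{s,z})-w_t(q^{s,z'})\|\le C\sqrt{z'-z}$. In particular, every subsolution $\underline q$ for $(s,z)$ satisfies*
$$
w_t(q^*(s))\preceq w_t(\underline q)+C\sqrt z. \tag{A.9}
$$

*Proof.* (i) The map $\Theta$ is linear and preserves order, and $\|\Theta[q]\|_2\le CT^{-1}\sum_j\|q_j\|$. Matrix inversion is decreasing and convex.

(ii) For large $z$, $q=0$ is a subsolution. A subsolution remains one when $z$ increases, and the half-line is closed by compactness. Given a subsolution $\underline q$, the map
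$$
\mathcal T(q)_t=I-\{1+z+s_t-w_t(q)\}^{-1}
$$
is increasing on $\{q\succeq\underline q\}$ and maps this set into itself. Its iterates from $q=I$ decrease to a solution, which dominates every subsolution.

Now let $\underline q=q^*(s)$, and let $z$ be complex with $\operatorname{Re}z>z^*(s)$. If $A$ is complex symmetric with $\operatorname{Re}A\succeq I$, then $\|A^{-1}\|_2\le1$ and $\operatorname{Re}(A^{-1})\preceq(\operatorname{Re}A)^{-1}$. Using this twice shows that $\mathcal T$ preserves the condition $\operatorname{Re}q\succeq\underline q$. The iterates, and their images under $w_t$, are therefore analytic and uniformly bounded. They converge for real $z$, so Vitali's theorem gives the extension.

(iii) The gradient of
$$
\Psi(q)=-\log\det(I+\Theta[q])+\sum_t\big[\operatorname{tr}\{(1+z+s_t)q_t\}+\log\det(I-q_t)\big]
$$
is the right side of (4.1) minus the left side. The first term of $\Psi$ is convex. If it is replaced by its tangent at $q$, the maximizer is $\mathcal T(q)$. Hence $\Psi(\mathcal T(q))\ge\Psi(q)$. For $q^{s,z}\preceq q\prec I$, the iterates from $q$ lie between $q^{s,z}$ and the iterates from $I$. Consequently $\Psi(q)\le\Psi(q^{s,z})$.

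Put $d=q^{s,z'}-q^{s,z}\succeq0$ and $\varphi(x)=-\frac{d}{dx}\Psi(q^{s,z}+xd)$. Then
$$
\varphi(0)=0,\qquad\varphi'(0)\ge0,\qquad\varphi(1)=(z'-z)\sum_t\operatorname{tr}d_t.
$$
By the convexity of $w_t$, at $q=q^{s,z}+xd$,
$$
\varphi''(x)\ge2\sum_t\operatorname{tr}\big[\{(I-q_t)^{-1}d_t\}^3\big]\ge2\sum_t\operatorname{tr}d_t^3.
$$
Thus $\sum_t\operatorname{tr}d_t^3\le(z'-z)\sum_t\operatorname{tr}d_t$. Hölder's inequality gives $\sum_t\operatorname{tr}d_t\le RT\sqrt{z'-z}$, and (i) finishes the proof. ∎

### A.3 A Deterministic Equivalent under Feedback

Let $\widetilde w_t(z)$ be defined as $\widehat w_t(z)$, with $D(S)$ in place of $D(S)_+$. The next proof uses the leave-one-out method of Silverstein and Bai (1995), and concentration of spectral statistics at speed $T^2$, as in Guionnet and Zeitouni (2000).

**Lemma A.5.** *Under Assumption 4.3, there is a constant $z_0$ such that $\max_{t\le n+1}\|\widetilde w_t(z)-w_t(q^{S,z})\|=o_p(1)$ for each real $z>z_0$.*

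*Proof. Step 1: a fixed design.* Fix a nonrandom design satisfying Assumption 4.1 and a nonrandom bounded path $s\succeq0$. Put $B_{kt}=\Phi_{kt}H^{1/2}$ and $c_t=1+z+s_t$. Let $Y_t$ have columns $B_{kt}'u_t$, $k\le R$. With $w_t=w_t(q^{s,z})$ and $g_t=(c_t-w_t)^{-1}$, define
$$
Q=\Big(I-\sum_tY_tc_t^{-1}Y_t'\Big)^{-1},\qquad \bar Q=\Big(I-\sum_{t,k,l}(g_t)_{kl}B_{kt}'B_{lt}\Big)^{-1}.
$$
Let $Q_t$ be $Q$ with the $t$th summand omitted, and put $F_t=[\operatorname{tr}(B_{kt}QB_{lt}')]_{k,l}$. Since $g_t=I-q_t^{s,z}$, replacing $Q$ by $\bar Q$ in $F_t$ gives $w_t$.

Work on $\mathcal E=\{\|Z_0\|_2\le C_1\}$. For large $z_0$, the matrices $Q$, $Q_t$ and $\bar Q$ have spectral norm at most 2. The matrices $g_t$ and $\hat g_t=(c_t-Y_t'Q_tY_t)^{-1}$ have spectral norm at most $2/z$. For $E_0=B_{lr}'B_{kr}$, the resolvent and Woodbury identities give
$$
(F_r-w_r)_{kl}=\sum_t\big\{\operatorname{tr}(Y_t'\bar QE_0Q_tY_t\,\hat g_t)-\operatorname{tr}(\Delta_tg_t)\big\},
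$$
where $(\Delta_t)_{ij}=\operatorname{tr}(B_{it}\bar QE_0QB_{jt}')=O(1/T)$.

We use $\operatorname{Var}(u'Au)\le2\|A\|^2$ conditionally on the errors other than $u_t$. This is legitimate because $\mathcal E$ is contained in the corresponding event with date $t$ deleted. Since $Q-Q_t$ has rank at most $R$, we obtain
$$
E1_{\mathcal E}\|Y_t'\bar QE_0Q_tY_t-\Delta_t\|\le CT^{-3/2},\qquad E1_{\mathcal E}\|Y_t'Q_tY_t-F_t\|\le CT^{-1/2}.
$$
Hence $\delta=\max_rE1_{\mathcal E}\|F_r-w_r\|$ satisfies $\delta\le Cz^{-2}\delta+CT^{-1/2}$. For large $z_0$, $\delta\le CT^{-1/2}$.

*Step 2: all designs at once.* On $\mathcal E$, each entry of $F_r$ is $CT^{-1/2}$-Lipschitz in $Z_0$ for the Frobenius norm, because $\|E_0\|\le CT^{-1/2}$. It is therefore $C/T$-Lipschitz in $(u_1,\dots,u_n)$. Extend it to the whole space with the same constant. By Step 1, the median of the extension is within $o(1)$ of the corresponding entry of $w_r$. Gaussian concentration gives, for fixed $x>0$ and large $T$,
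$$
P(\mathcal E,\ \|F_r-w_r\|>x)\le C\exp(-x^2T^2/C).
$$
Take a union bound over $r$ and over the designs in $\mathcal A_T$ that satisfy Assumption 4.1. For the realized design, $\mathcal E$ holds w.p.a.1 by Lemma A.1. So $\max_r\|F_r-w_r\|=o_p(1)$ for the realized design.

*Step 3: the actual data.* Replacing $Z_0$ by $Z$ changes $F_r$ by $O_p(T^{-1/2})$. Approximate $S$ within $\epsilon$ by a path $s$ from a finite nonrandom list. The random side is Lipschitz in $s$. On the other side, $q^{s,z-\epsilon}\preceq q^{S,z}\preceq q^{s,z+\epsilon}$, so Lemma A.4(iii) bounds the change by $C\sqrt\epsilon$. Let $\epsilon\downarrow0$. By Woodbury's identity, $F_r$ computed from $Z$ and $S$ equals $\widetilde w_r(z)$. ∎

**Lemma A.6.** *Under Assumption 4.3, $z^*(S)=o_p(1)$. W.p.a.1, every accurate $s$ in an $\alpha$-list satisfies*
$$
\|\Lambda_r'(I-P_{n,r}(s))\Lambda_r-w_r(q^*(S))\|\le C\alpha^{1/3}. \tag{A.10}
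$$

*Proof.* Write $q^z=q^{S,z}$. Let $z_1$ be the infimum of those $z>0$ for which $z^*(S)\le z$ w.p.a.1. It is finite.

*Step 1: continuation.* We claim that, for each $z>z_1$,
$$
\max_t\|\widehat w_t(z)-w_t(q^z)\|=o_p(1). \tag{A.11}
$$
Choose $z_2\in(z_1,z)$. W.p.a.1, the differences in Lemma A.5 are analytic on the connected domain $\{\operatorname{Re}\zeta>z_2\}\setminus(z_2,z_0]$. They are locally bounded there, uniformly in $t$ and $T$, and they tend to zero in probability at real points beyond $z_0$. Apply Vitali's theorem along almost surely convergent subsequences. It gives convergence at $z+i\eta$ for every $\eta>0$, uniformly in $t$.

Since $D(S)$ has $o_p(T)$ negative eigenvalues and $\|\Phi_{kt}HZ\|_2^2\le C/T$,
$$
\max_t\|\widetilde w_t(z+i\eta)-\widehat w_t(z)\|\le C\eta/z^2+o_p(1).
$$
By Cauchy's estimate, the extension of $w_t(q^z)$ changes by $O(\eta)$ between $z$ and $z+i\eta$. Letting $\eta\downarrow0$ proves (A.11).

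*Step 2: $z_1=0$.* Suppose that $z_1>0$. For small $\epsilon>0$, put $z=z_1+\epsilon/4$ and $z'=z+\epsilon$. In this step, constants may depend on $z_1$ but not on $\epsilon$, and all statements hold w.p.a.1.

The function $\widehat w_t$ is $C/z_1^2$-Lipschitz on $[z_1,\infty)$. So (A.11) and (4.1) give $\max_t\|q_t^{z'}-q_t^z\|\le C\epsilon$. By (A.7) and (A.11), $(I-q_t^z)^{-1}\succeq1+z_1/2$. Hence $\underline q=2q^z-q^{z'}\succeq0$ when $\epsilon$ is small.

The segment from $\underline q$ to $q^{z'}$ has midpoint $q^z$. Along it, the second derivative of $(I-q_t)^{-1}+w_t(q)$ has norm at most $C\epsilon^2$. Therefore
$$
(I-\underline q_t)^{-1}+w_t(\underline q)\preceq1+S_t+2z-z'+C\epsilon^2\preceq1+S_t+z_1-\epsilon/2.
$$
So $\underline q$ is a subsolution at $z_1-\epsilon/2$, which contradicts the definition of $z_1$.

*Step 3.* Now (A.11) and Lemma A.4(iii) give $\|\widehat w_r(z)-w_r(q^*(S))\|\le C\sqrt z$ w.p.a.1, for each $z>0$. Insert this into (A.6) with $z=\alpha^{2/3}$. ∎

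## Appendix B: Proofs of the Theorems

We repeatedly use Weyl's inequality and the fact that $\psi$ is increasing and Lipschitz on bounded subsets of $[0,\infty)$.

### B.1 Two Reductions

*Any forecast.* For each $\widetilde\Sigma_r$, there is an $\mathcal F_{r-1}$-measurable projector $P_0$ of rank at most $\lceil\sqrt T\rceil$ such that, when $\|\Lambda_r\|\le C$,
$$
L_r(\widetilde\Sigma_r)\ge\operatorname{tr}\psi(S_r)-\operatorname{tr}\psi(\Lambda_r'P_0\Lambda_r)-CT^{-1/4}. \tag{B.1}
$$
To see this, let $M=\Lambda_r\Lambda_r'$. Put $(B,c)=(\widetilde\Sigma_r-I,-2)$ for Frobenius loss and $(B,c)=(\widetilde\Sigma_r^{-1}-I,1)$ for Stein loss. Then
$$
L_r=\operatorname{tr}\psi(B)+c\operatorname{tr}(BM)+\operatorname{tr}\psi(M).
$$
We may assume $L_r\le\operatorname{tr}\psi(M)$, since otherwise (B.1) is immediate. This implies $\operatorname{tr}\psi(B)\le C$, by the Cauchy–Schwarz inequality in the first case and by $B\succ-I$ in the second.

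Let $P_0$ project onto the $\min\{N,\lceil\sqrt T\rceil\}$ eigenvectors of $B$ with the largest values of $\psi$. The remaining eigenvalues are $O(T^{-1/4})$, so deleting them raises the loss by at most $CT^{-1/4}$. Among matrices with $B=P_0BP_0$, the loss is minimized by the forecast $I+P_0MP_0$. Now (2.2) gives (B.1).

*Our forecast.* W.p.a.1, simultaneously for all $t>\ell+1$ and with $r=t-\ell$,
$$
L_t(\widehat\Sigma_t)\le\operatorname{tr}\psi(S_r)-\max_s\operatorname{tr}\psi(\Lambda_r'P(s)\Lambda_r)+C\varepsilon(h). \tag{B.2}
$$
To prove this, write $P=P(s)$ and, for $r\le j<t$,
$$
Py_j=P(\Lambda_rf_j+u_j)+P(\Lambda_j-\Lambda_r)f_j.
$$
Given $\xi$ and $\mathcal F_{r-1}$, the first terms are i.i.d. Gaussian in a space of dimension at most $Ch^2T$. When $\|\Lambda_r\|\le C$, their sample covariance has spectral error at most $C\sqrt h$, outside an event of probability $2e^{-h^2T}$ (Vershynin, 2018, Theorem 4.6.1). The second terms have mean square at most $C\omega(h)^2$, uniformly in $t$, w.p.a.1.

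By Weyl's inequality, truncation to rank $R$ then gives $\|\widehat M(s)-P\Lambda_r\Lambda_r'P\|\le C\varepsilon(h)$. For $A\succeq0$, the gradient of $A\mapsto L_t(I+A)$ has norm at most $2\|A-\Lambda_t\Lambda_t'\|$. Equation (2.2), Assumption 4.2 and the choice of $\hat s$ now give (B.2).

### B.2 Proof of Theorem 4.1

Combine (B.2), (A.5) and (B.1). For every nonrandom sequence of dates $t>\ell+1$, w.p.a.1,
$$
L_t(\widehat\Sigma_t)\le L_{t-\ell}(\widetilde\Sigma_{t-\ell})+C\varepsilon(h).
$$
The probability of failure therefore tends to zero uniformly in $t$, and the fraction of failing dates is $o_p(1)$. By (B.2), all our losses are at most $C$ w.p.a.1. The failing dates and the first $\ell+1$ dates thus contribute at most $Ch+o_p(1)$ to the average. Sum over the other dates and use that losses are nonnegative. ∎

### B.3 Proof of Theorem 4.2

Lemma A.6 gives $z^*(S)=o_p(1)$. With $n=T-1$ and $r=T$, (A.10) reads
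$$
\|\Lambda_T'P_{T-1,T}(s)\Lambda_T-m(S)\|\le C\alpha^{1/3}.
$$
Combine this with (A.5) and (B.1), and let $\alpha\downarrow0$. This proves (i).

For (ii), let $r=T-\ell$, and mark objects built from the first $r-1$ dates with a circle. Let $q=q^*(S)$ be the solution for $n=T-1$, and let $\underline q$ be its restriction to the dates before $r$. By Lemma A.4(i), $w_t^\circ(\underline q)\preceq w_t(q)+Ch$. Since $z^*(S)\le h$ w.p.a.1, $\underline q$ is a subsolution of the shorter system with $z=Ch$. By (A.9) and Assumption 4.2,
$$
w_r^\circ(q^{*\circ}(S))\preceq w_r(q)+C\sqrt h\preceq w_T(q)+C\varepsilon(h).
$$
Apply (A.10) to the shorter sample, with $\alpha^{1/3}=h^{2/3}$. For an accurate $s$, it gives $\Lambda_r'P(s)\Lambda_r\succeq m(S)-C\varepsilon(h)$. Now (B.2) proves (ii). ∎

### B.4 Proof of Theorem 4.3

(i) Fix $t,k,l$, and abbreviate $\phi_{ik}=\phi_{ikt}(X_{it})$. Then
$$
(S_t-\bar S_t)_{kl}=\sum_i\zeta_i,\qquad\zeta_i=(\phi_{ik}'\xi)(\phi_{il}'\xi)-\phi_{ik}'\phi_{il}.
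$$
The Gaussian maximal inequality gives, for all indices,
$$
E\max_x|\phi_{ikt}(x)'\xi|^8\le C(\log N/N)^4. \tag{B.3}
$$

The pair $(X_{it},X_{jt})$ depends on the returns of a set $\mathcal J$ of at most $2N^{1/3}$ assets. Given $\xi$ and the whole past, their returns at a date $r$ are $N(0,I+\Lambda_{\mathcal Jr}\Lambda_{\mathcal Jr}')$. The Kullback–Leibler divergence of this law from $N(0,I)$ is at most $\|\Lambda_{\mathcal Jr}\|^4/4$. By the chain rule, convexity and data processing, the mutual information between $\xi$ and $(X_{it},X_{jt})$ is at most
$$
\tfrac14\sum_rE\|\Lambda_{\mathcal Jr}\|^4\le CTN^{2/3}(\log N/N)^2\le CN^{-1/3}\log^2N.
$$

By Pinsker's inequality, their joint law is within $CN^{-1/6}\log N$ of the product of its marginals in total variation. By (B.3) and the Cauchy–Schwarz inequality, passing to the product law changes $E\zeta_i\zeta_j$ by $o(N^{-2})$, uniformly in $i,j$. Under the product law, this expectation is
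$$
E\big[(\phi_{ik}'\phi_{jk})(\phi_{il}'\phi_{jl})+(\phi_{ik}'\phi_{jl})(\phi_{il}'\phi_{jk})\big].
$$
Its sum over $i,j$ is at most $C/T$, by Assumption 4.1. Thus $E\|S_t-\bar S_t\|^2\to0$. A finite grid of dates and Assumption 4.2 give uniform convergence in probability.

Let $\epsilon=\max_t\|S_t-\bar S_t\|_2$. Since $q=0$ solves (4.1) for $(\bar S,0)$, we have $z^*(\bar S)=0$ and $z^*(S)\le\epsilon$. So $q^*(\bar S)$ is a subsolution for $(S,\epsilon)$, and $q^*(S)$ is one for $(\bar S,2\epsilon)$. By (A.9), $\|m(S)-m(\bar S)\|\le C\sqrt\epsilon$ w.p.a.1. This proves (i).

(ii) Put $m_t(q)=\bar S_t-w_t(q)=\operatorname{tr}\{\Phi_{1t}\Theta[q](I+\Theta[q])^{-1}\Phi_{1t}'\}$. We have $\Gamma_{tj}\le C/T$ and, for some constant $C_3$,
$$
\frac{\sum_j\Gamma_{tj}q_j}{1+C_3\max_jq_j}\le m_t(q)\le\sum_j\Gamma_{tj}q_j. \tag{B.4}
$$
At $q=q^*(\bar S)$, equation (4.1) gives $q_t+q_t^2\le q_t/(1-q_t)=m_t(q)$. Multiplying by $q_t$ and summing yields $\sum_tq_t^3\le(\Xi-1)\sum_tq_t^2$. By Chebyshev's sum inequality, the mean of the $q_t$ is at most $(\Xi-1)_+$. Then (B.4) gives the upper bound.

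If $\Xi>1$, let $e\ge0$ be a Perron eigenvector with $\max_te_t=1$, and put $\epsilon=(\Xi-1)/(\Xi+C_3)$. By (B.4),
$$
m_t(\epsilon e)\ge\frac{\Xi\epsilon e_t}{1+C_3\epsilon}=\frac{\epsilon e_t}{1-\epsilon}\ge\frac{\epsilon e_t}{1-\epsilon e_t}.
$$
So $\epsilon e$ is a subsolution, and $q^*(\bar S)\ge\epsilon e$. The eigenvalue equation at a maximal coordinate gives $1<\Xi\le CT^{-1}\sum_te_t\le C$. Applying (B.4) at $t=T$ gives the lower bound. ∎

### B.5 Verification of Example 4.1

We have $\|\Phi_{1t}\|^2=\theta$ and $\|\Phi_{1t}\|_2^2\le C/p+C/N$, which is Assumption 4.1. The bound on cell sizes gives, for every assignment,
$$
\max_t\|\Lambda_t\|^2\le\frac Cp\sum_j\sup_x\beta_j(x)^2+\frac CN\sum_i\sup_x\gamma_i(x)^2.
$$
These suprema have finite moments of all orders, so Assumption 4.2(i) holds.

For assets that keep their cell, the same bound with increments in place of levels controls the change in loadings. By the Cauchy–Schwarz inequality, the at most $ChN$ reassigned assets add at most $C\{hp^{-1}\sum_j\sup_x\beta_j(x)^4\}^{1/2}$ to the squared change. Also $\|\Phi_{1t}-\Phi_{1j}\|^2\le Ch$ for $|t-j|\le\lceil hT\rceil$. The law of large numbers and path continuity give Assumption 4.2(ii).

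Finally, a path is determined by its initial assignment and at most $CN$ reassignments. Hence $\log|\mathcal A_T|\le CN\log(NTp)=o(T^2)$. ∎
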